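\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pbar}{\overline{\mathbb{P}}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{b^{\mathtt{E}}}
\newcommand{\bi}{b^{\mathtt{I}}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\jb}[1]{\langle #1\rangle}

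\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}

\title{Loss and persistence of memory\\ in self-interacting Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a self-interacting Langevin trajectory remembers of its past when its empirical measure converges to a linearly stable equilibrium. Under Lipschitz and Lyapunov conditions, the tail $\sigma$-field is generated by a random vector with an almost everywhere positive density, which has one coordinate for each eigenvalue $\lambda$ of the linear response operator with $\Re\lambda>1/2$. Hence a globally convergent dynamics forgets its history in total variation exactly when there is no such eigenvalue. Otherwise the information that the remote future retains about the path up to time $T$ grows like $\sum_\lambda(\Re\lambda-1/2)_+\log T$. A linear example is solved explicitly.
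\end{abstract}

\section{Introduction}
We study the self-interacting Langevin dynamics $\bZ_t=(Z_t,W_t)$ on $\Real^{2d}$,
\begin{equation}\label{SI}
\left\{\begin{aligned}
\d Z_t&=W_t\,\d t,\\
\d W_t&=\Big(\be(Z_t)+\frac1t\int_0^t\bi(Z_t,Z_s)\,\d s-\gamma W_t\Big)\d t+\sqrt{2\gamma}\,\d B_t,
\end{aligned}\right.
\end{equation}
with Lipschitz forces $\be$ and $\bi$, friction $\gamma>0$, and a $d$-dimensional Brownian motion $B$. It is used to compute, from one trajectory, an invariant measure $\mu^*$ of the McKean--Vlasov equation
\begin{equation}\label{MV}
\left\{\begin{aligned}
\d X_t&=V_t\,\d t,\\
\d V_t&=\Big(\be(X_t)+\int\bi(X_t,y)\,\Lcal(X_t)(\d y)-\gamma V_t\Big)\d t+\sqrt{2\gamma}\,\d B_t.
\end{aligned}\right.
\end{equation}
For a dissipative external force, large friction and weak interaction, Cao and Du~\cite{CD} proved that the empirical measure $\Ecal_t(\bZ)=\frac1t\int_0^t\delta_{\bZ_s}\d s$ approaches $\mu^*$ at a polynomial rate in the Wasserstein distance $\Wcal_1$, as does the empirical measure of \eqref{MV}.

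Convergence theorems of this kind go back to \cite{BLR}, and they underlie several numerical methods (cf.~\cite{DJL,CP,ABCK}). A central limit theorem on compact manifolds is given in \cite{BR}. These results describe time averages. From a Markov chain sampler one expects more: after a burn-in period, the rest of the run should be statistically indistinguishable from a run started elsewhere. Equation \eqref{MV} has this property in the setting of \cite{CD} (see Remark~\ref{rem:MV}), and ergodicity is known for self-interacting diffusions whose memory fades exponentially (cf.~\cite{DRSW}). In \eqref{SI}, however, every past position stays in the drift with weight $1/t$. We ask whether \eqref{SI} forgets its past and, if it does not, what exactly it remembers.

The answer is read off a compact operator $\Lambda$, which gives the linear response of the interaction force to a perturbation of the drift. On the event $\Ecal_t(\bZ)\to\mu^*$, each eigenvalue of $\Lambda$ with real part above $1/2$ leaves one real random variable in the tail $\sigma$-field, and nothing else survives (Theorem~\ref{thm:tail}). We also find how much these variables reveal about the past (Theorem~\ref{thm:info}). Linear stability only requires real parts below $1$, so there is a range of interactions in which the algorithm converges but never forgets. The example tested in \cite{CD} enters this range halfway through its interval of convergence.

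The closest earlier work concerns urns. Blackwell and Kendall~\cite{BK} found the boundary of P\'olya's urn, and \cite{EGW} does so for a large class of growing combinatorial structures. For Friedman's urn with eigenvalue ratio $\rho$, Freedman~\cite{Fr} obtained a nondegenerate rescaled limit when $\rho>1/2$ and a trivial tail when $\rho\le1/2$; limit theorems with many colours are in \cite{Ja}. The value $1/2$ also enters the hypothesis of \cite{BR}. The location of the threshold is therefore the one that urns suggest. As far as we know, the tail $\sigma$-field of a self-interacting diffusion of type \eqref{SI} has not been determined before, on either side of the threshold. The main task is to exclude all further tail variables when the memory is infinite-dimensional, its averaged evolution is nonlinear, and the noise is degenerate. We allow resonances, and Jordan blocks on the critical line $\Re\lambda=1/2$.

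Our proof first shows that the future cannot distinguish with certainty two pasts of length $T$ whose forces differ by $O(T^{-1/2})$. It then shows that, at this resolution and in suitable coordinates, the force follows a sequence whose law is absolutely continuous with respect to a finite-dimensional Gaussian autoregression. Several tools are borrowed: the Poisson equation method (cf.~\cite{BMP,BLR}), the comparison of two pasts by Girsanov's theorem (cf.~\cite{BM}), Poincar\'e's normal forms, and the completion of the bracket of a martingale (cf.~\cite{Bo}).

The results are stated in Section~\ref{results}. Section~\ref{proofs} derives them from a reduction theorem, which is proved in Section~\ref{reduction}. Section~\ref{example} treats the example.

We use the following notation. Points of $\Real^{2d}$ are written $z=(x,v)$, and $\jb{z}=(1+|z|^2)^{1/2}$. Relative entropy is denoted by $\Ent$. For a $\sigma$-field $\Gcal$ we put $\|Q-Q'\|_{\Gcal}=\sup_{\Gamma\in\Gcal}|Q(\Gamma)-Q'(\Gamma)|$, and $\|\cdot\|_{\TV}$ refers to the full $\sigma$-field. On the path space $\Omega=C([0,\infty);\Real^{2d})$, let
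\[
\Fcal_T=\sigma(\bZ_t:t\le T),\qquad \Tcal_T=\sigma(\bZ_t:t\ge T),\qquad \Tcal=\bigcap_T\Tcal_T .
\]
A \emph{history} of length $t_0\ge0$ is a continuous path $h=(x_t,v_t)_{t\le t_0}$ with $\dot x=v$. A history of length zero is an initial point. We write $\PP_h$ for the law of the process that follows $h$ up to $t_0$ and solves \eqref{SI} afterwards. The drift is Lipschitz in the supremum norm, so this solution is strong and unique. For $T\ge t_0$, its conditional law given $\Fcal_T$ is the law started from the history $\bZ|_{[0,T]}$. Constants $c,C>0$ may change from line to line.

\section{Main results}\label{results}
Fix an invariant probability measure $\mu^*$ of \eqref{MV} with finite first moment and position marginal $\mu_X^*$. Put $b^*(x)=\be(x)+\int\bi(x,y)\mu_X^*(\d y)$.

\begin{assum}\label{A1}
\emph{(i)} The functions $\be$ and $\bi$ are Lipschitz.

\emph{(ii)} There is a $C^1$ function $H\ge1$ on $\Real^{2d}$, with continuous second derivatives in $v$, such that $c\jb z^2\le H\le C\jb z^2$, $|\nabla_vH|\le C\jb z$ and
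\[
v\cdot\nabla_xH+(b^*(x)-\gamma v)\cdot\nabla_vH+\gamma\Delta_vH\le -cH+C .
\]
\end{assum}

Let $\BB$ be the separable Banach space of continuous $\beta:\Real^d\to\Real^d$ with $\beta(x)=o(|x|)$ at infinity, normed by $\|\beta\|=\sup_x|\beta(x)|/\jb x$. Define
\[
\Psi(y)=\bi(\cdot,y)-\int\bi(\cdot,y')\,\mu_X^*(\d y')\in\BB,\qquad
\beta_t=\frac1t\int_0^t\Psi(Z_s)\,\d s .
\]
The force in \eqref{SI} is $(b^*+\beta_t)(Z_t)$. Freezing $\beta_t$ gives a Markov process $\bY=(Y,U)$:
\begin{equation}\label{frozen}
\d Y_t=U_t\,\d t,\qquad \d U_t=\big((b^*+\beta)(Y_t)-\gamma U_t\big)\d t+\sqrt{2\gamma}\,\d B_t .
\end{equation}
By Lemma~\ref{lem:frozen} below, \eqref{frozen} has a unique invariant probability measure $\pi_\beta$ for small $\beta$, with $\pi_0=\mu^*$, and the map
\[
F(\beta)=\int\Psi(y)\,\pi_\beta(\d y\,\d u)
\]
has a compact derivative $\Lambda=DF(0)$. We call $\Lambda$ the \emph{response operator}. The second assumption is the linear stability of the origin for the averaged equation $\dot\beta=F(\beta)-\beta$.

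\begin{assum}\label{A2}
Every eigenvalue $\lambda\in\mathbb C$ of $\Lambda$ satisfies $\Re\lambda<1$.
\end{assum}

Let $E_+\subset\BB$ be the real spectral subspace of the eigenvalues with $\Re\lambda>1/2$, and set
\[
N=\dim E_+<\infty,\qquad \varkappa=\sum_{\Re\lambda>1/2}\Big(\Re\lambda-\frac12\Big),
\]
counting algebraic multiplicities. We fix a Euclidean structure on $E_+$. If $N=0$, Lebesgue measure on $E_+$ means the unit mass at $0$. The results concern the tail event
\[
\Omega^*=\big\{\Wcal_1(\Ecal_t(\bZ),\mu^*)\to0\ \text{as }t\to\infty\big\}.
\]

\begin{theo}\label{thm:tail}
Under Assumptions~\ref{A1} and~\ref{A2}, there is a $\Tcal$-measurable map $\xi:\Omega\to E_+$ with the following properties.

\emph{(i)} For every history $h$, the measure $\PP_h(\Omega^*\cap\{\xi\in\cdot\})$ is equivalent to Lebesgue measure on $E_+$. In particular, $\PP_h(\Omega^*)>0$.

\emph{(ii)} For every $\Gamma\in\Tcal$ there is a Borel set $S\subset E_+$ such that, for every history $h$,
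\[
\Gamma\cap\Omega^*=\{\xi\in S\}\cap\Omega^*\qquad\PP_h\text{-almost surely.}
\]
\end{theo}

The vector $\xi$ is the limit of the rescaled slow components of $\beta_t$, after a polynomial correction; see \eqref{xi}. The theorem gives a sharp criterion for the loss of memory.

\begin{cor}\label{cor:forget}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If $\PP_h(\Omega^*)=\PP_{h'}(\Omega^*)=1$, then
\begin{equation}\label{TVlimit}
\lim_{T\to\infty}\|\PP_h-\PP_{h'}\|_{\Tcal_T}=\big\|\PP_h\circ\xi^{-1}-\PP_{h'}\circ\xi^{-1}\big\|_{\TV},
\end{equation}
and this limit is zero when all eigenvalues of $\Lambda$ satisfy $\Re\lambda\le1/2$. If some eigenvalue has $\Re\lambda>1/2$, then for every $\varepsilon>0$ there are histories $h,h'$ of equal length with $\|\PP_h-\PP_{h'}\|_{\Tcal_T}\ge1-\varepsilon$ for all $T$.
\end{cor}

The second theorem measures the memory. Fix a history $h$ of length $t_0$. For $T\ge t_0$, let $f_T$ be a jointly measurable density of $\PP_h(\Omega^*\cap\{\xi\in\cdot\}\mid\Fcal_T)$. By Theorem~\ref{thm:tail}, on $\Omega^*$ the ratio $f_T(\xi)/f_{t_0}(\xi)$ is the density of $\PP_h(\cdot\mid\Fcal_T)$ with respect to $\PP_h$ on $\Tcal$. Its logarithm is the information density between the past $\Fcal_T$ and the remote future $\Tcal$.

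\begin{theo}\label{thm:info}
Let Assumptions~\ref{A1} and~\ref{A2} hold and $N\ge1$. Under $\PP_h(\cdot\mid\Omega^*)$, as $T\to\infty$ through the integers,
\[
\log f_T(\xi)-\varkappa\log T\ \longrightarrow\ -\tfrac12\log\det(2\pi\Sigma_+)-\tfrac12\chi_N^2\qquad\text{in law}.
\]
Here $\chi^2_N$ is a chi-square variable with $N$ degrees of freedom, and $\Sigma_+$ is the positive definite matrix given by \eqref{nu}, which does not depend on $h$.
\end{theo}

\begin{re}\label{rem:examples}
Assumption~\ref{A1} holds in the setting of \cite[Theorem 2.2]{CD}, with $H$ equal to one plus the quadratic form used in \cite[Section 4.1]{CD}. It also holds for every $\gamma>0$ if $b^*=-\nabla\mathcal U$ and $x\cdot\nabla\mathcal U(x)\ge c|x|^2-C$, with $H=\mathcal U+|v|^2/2+\varepsilon x\cdot v+C$.

For instance, take such an even $\mathcal U$, $\be=-\nabla\mathcal U$, $\bi(x,y)=Jy$ with a matrix $J$, and $\mu^*\propto\exp(-\mathcal U-|v|^2/2)$. Then $\Lambda$ maps $\BB$ into the constant fields, on which it acts as $J\operatorname{Cov}(\mu_X^*)$. Every real matrix arises in this way.
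\end{re}

\begin{re}\label{rem:MV}
The mean-field dynamics has no such threshold. Suppose that a solution of \eqref{MV} satisfies $\Wcal_1(\Lcal(X_t,V_t),\mu^*)\le Ce^{-ct}$, as in \cite{Sch}. Its force then differs from $b^*$ by at most $Ce^{-ct}$. By Girsanov's theorem after time $T/2$ and the ergodicity of \eqref{frozen}, its law on $\Tcal_T$ approaches that of the stationary solution in total variation.
\end{re}

\begin{re}
Uniqueness of $\mu^*$ is not assumed, and the theorems apply to each stable phase separately. They do not cover limits with an eigenvalue on $\Re\lambda=1$, or trajectories whose empirical measure does not converge.
\end{re}

\section{Proofs of Theorems \ref{thm:tail} and \ref{thm:info}}\label{proofs}
Assumptions~\ref{A1} and~\ref{A2} are in force from now on.

\subsection{Preliminaries}
Consider on $[0,1]$ the equation $\d x_t=v_t\d t$, $\d v_t=\alpha_t\d t+\sqrt{2\gamma}\,\d B_t$, $z_0=z$, where $\alpha$ is a progressively measurable functional of the path with $|\alpha_t|\le C\sup_{s\le t}\jb{z_s}$. Gronwall's inequality gives
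\begin{equation}\label{sup}
z^\star:=\sup_{s\le1}\jb{z_s}\le C\big(\jb z+\sup_{s\le1}|B_s|\big).
\end{equation}
By Girsanov's theorem for drifts of linear growth (cf.~\cite[Sections 3.5 and 5.3]{KS}), the solution has a unique law $Q_z^\alpha$, this law is equivalent to the Gaussian law $Q^0_z$, and
\begin{equation}\label{ent}
\Ent(Q_z^\alpha\mid Q_z^{\alpha'})=\frac1{4\gamma}\,Q_z^\alpha\Big(\int_0^1|\alpha_t-\alpha'_t|^2\d t\Big).
\end{equation}
The same holds on any finite time interval. For probability measures $Q,Q',Q''$ we have
\begin{gather}
|Q\phi-Q'\phi|^2\le2\,(Q\phi^2+Q'\phi^2)\,\Ent(Q\mid Q'),\label{hell}\\
1-\|Q-Q'\|_{\TV}\ge\tfrac12\exp\big(-\Ent(Q''\mid Q)-\Ent(Q''\mid Q')\big).\label{BH}
\end{gather}
Indeed, Jensen's inequality gives $-2\log\int\sqrt{\d Q\,\d Q'}\le\Ent(Q''\mid Q)+\Ent(Q''\mid Q')$, and both bounds follow by Cauchy--Schwarz, with $Q''=Q$ for the first.

A deterministic drift of size $O(|z|)$ steers the mean of $z_1$ to $0$, and then $z_1$ has a Gaussian law that does not depend on $z$. Take this law as $Q''$. By \eqref{ent} and \eqref{BH}, for all drifts with a given growth constant,
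\begin{equation}\label{overlap}
\|Q_z^\alpha(z_1\in\cdot)-Q_{z'}^{\alpha'}(z_1\in\cdot)\|_{\TV}\le1-c_R\qquad\text{if }|z|,|z'|\le R .
\end{equation}

For a measurable functional $\phi$ on $C([0,1];\Real^{2d})$, put $[\phi]_q=\sup|\phi|/(z^\star)^q$. A function on $\Real^{2d}$ is regarded as a functional of the initial point. We write $\e_z^\beta$ for expectations under \eqref{frozen}, and $\pi_\beta\phi=\int\e_z^\beta\phi\;\pi_\beta(\d z)$. For a multilinear map, $F_k(\beta)$ stands for $F_k(\beta,\dots,\beta)$.

\begin{lemma}\label{lem:frozen}
There is $\delta>0$ such that the following holds for $\|\beta\|,\|\beta'\|\le\delta$.

\emph{(i)} Equation \eqref{frozen} has a unique invariant probability measure $\pi_\beta$. If $q\ge2$ and $[\phi]_q\le1$, the function $u_\beta(z)=\sum_{j\ge0}\big(\e_z^\beta\phi(\bY_{j+\cdot})-\pi_\beta\phi\big)$ satisfies
\[
|u_\beta(z)|+|\pi_\beta\phi|\le C_q\jb z^q,\qquad
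|u_\beta(z)-u_{\beta'}(z)|+|\pi_\beta\phi-\pi_{\beta'}\phi|\le C_q\|\beta-\beta'\|\jb z^{q+1}.
\]

\emph{(ii)} The map $F$ is Lipschitz. There are bounded $k$-linear maps $F_k:\BB^k\to\BB$ with $F(\beta)=\sum_{k=1}^KF_k(\beta)+O(\|\beta\|^{K+1})$ for every $K$, and $\Lambda=F_1$ is compact.
\end{lemma}

\begin{proof}
(i) Add to $b^*$ any adapted force bounded by $\delta\jb x$. If $\delta$ is small, Assumption~\ref{A1} and It\^o's formula give, for all $p\ge1$,
\begin{equation}\label{lyap}
\e\,H(z_t)^p\le e^{-ct}\,\e\,H(z_0)^p+C_p .
\end{equation}
We use Harris' theorem in the following form (cf.~\cite{HM,Ha}). Let a Markov kernel $P$ satisfy $P\mathsf H\le\theta\mathsf H+C$ with $\mathsf H\ge1$ and $\theta<1$, and let $\|P(z,\cdot)-P(z',\cdot)\|_{\TV}$ be bounded away from $1$ on each sublevel set of $\mathsf H$. Then $P$ has a unique invariant probability measure $\pi$, and $|P^jf-\pi f|\le C'\theta_1^j\mathsf H$ whenever $|f|\le\mathsf H$. The constants $C'$ and $\theta_1<1$ depend only on those in the hypotheses.

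By \eqref{overlap} and \eqref{lyap}, this applies to the time-one kernel $P_\beta$ of \eqref{frozen} with $\mathsf H=H^{q/2}$, uniformly in $\beta$. We obtain $\pi_\beta$, uniform bounds on its moments, and the first estimate. Moreover, $\pi_\beta u_\beta=0$ and
\begin{equation}\label{poisson}
\e_z^\beta\big[\phi+u_\beta(\bY_1)\big]=u_\beta(z)+\pi_\beta\phi .
\end{equation}
Put $r(z)=(\e_z^\beta-\e_z^{\beta'})[\phi+u_{\beta'}(\bY_1)]$. By \eqref{sup}--\eqref{hell}, $[r]_{q+1}\le C\|\beta-\beta'\|$. Subtracting the two instances of \eqref{poisson} gives
\[
(I-P_\beta)(u_\beta-u_{\beta'})=r-(\pi_\beta\phi-\pi_{\beta'}\phi).
\]
Hence $\pi_\beta\phi-\pi_{\beta'}\phi=\pi_\beta r$ and
$u_\beta-u_{\beta'}=\sum_{j\ge0}(P_\beta^jr-\pi_\beta r)-(\pi_\beta-\pi_{\beta'})u_{\beta'}$.
The second estimate follows.

(ii) We first expand $\e_z^\beta\phi$. The density of the law of \eqref{frozen} with respect to the case $\beta=0$ is the stochastic exponential $\mathcal D$ of $(2\gamma)^{-1/2}\int\beta(Y)\cdot\d B$. Iterating its equation gives $\mathcal D_1=\sum_{k\le K}I_k+\mathcal R$, where $I_k$ is the $k$-fold iterated integral of $1$, which is $k$-linear in $\beta$, and $\mathcal R$ is the $(K+1)$-fold iterated integral of $\mathcal D$.

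Write $\sigma=\|\beta\|\jb z$. By \eqref{sup} and the Burkholder--Davis--Gundy and H\"older inequalities, $\|I_k\|_{L^2}\le C\sigma^k$, and likewise for $k$ different arguments. If $\sigma$ is below a small constant, \eqref{sup} bounds $\sup_t\mathcal D_t$ in $L^4$, and the same inequalities give $\|\mathcal R\|_{L^2}\le C\sigma^{K+1}$. Thus
\[
\Big|\e_z^\beta\phi-\sum_{k=0}^K\e_z^0[\phi I_k]\Big|\le C\sigma^{K+1}\jb z^{q}.
\]
For larger $\sigma$ this is still true, since each term on the left satisfies the bound.

Let $\mathsf S_\beta\phi$ be the function $r$ from part (i) with $\beta'=0$. It is linear in $\phi$, and $\pi_\beta\phi=\pi_0\phi+\pi_\beta\mathsf S_\beta\phi$. Iteration gives
$\pi_\beta\phi=\sum_{k\le K}\pi_0\mathsf S_\beta^k\phi+O(\|\beta\|^{K+1})$.
Insert the last display in each factor $\mathsf S_\beta$; only finitely many powers of $\jb z$ are lost. This expands $\pi_\beta\phi$ to order $K$ in bounded multilinear terms that are linear in $\phi$, uniformly over $[\phi]_q\le1$.

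Apply this to $\psi_x(y)=\Psi(y)(x)$, which satisfies
\begin{equation}\label{psi}
|\psi_x(y)|\le C\jb y,\qquad|\psi_x(y)-\psi_{x'}(y)|\le C|x-x'| .
\end{equation}
Since $\mu^*$ is invariant for \eqref{frozen} with $\beta=0$, we have $\pi_0=\mu^*$ and $F(0)=0$. The expansion of $F$ follows, and (i) gives the Lipschitz bound. By \eqref{psi}, $\Lambda$ maps the unit ball to a uniformly bounded and uniformly Lipschitz family, which is relatively compact in $\BB$.
\end{proof}

Decompose $\BB=E_+\oplus E_0\oplus E_-$ according to the parts of the spectrum of $\Lambda$ with real part greater than, equal to, and less than $1/2$. Let $\Pi_\pm$ be the spectral projections onto $E_\pm$, and $\Pi$ the one onto the finite-dimensional space $E=E_+\oplus E_0$. We extend the Euclidean structure to $E$ so that $E_+\perp E_0$. For a linear form $l$ on $E$,
\begin{equation}\label{span}
l(\Pi\Psi(y))=0\ \text{ for all }y\quad\Longrightarrow\quad l=0 .
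\end{equation}
Indeed, the hypothesis gives $l\Pi F\equiv0$, hence $l\Pi\Lambda=0$, and $\Lambda$ is invertible on $E$.

Fix $a\in(0,1/3)$ such that the spectrum of $\Lambda$ lies in $\{\Re\lambda<1-3a\}$, and an integer $K\ge1/a$. Put $A=\Lambda-I$ and $\Vcal(\beta)=A\beta+\sum_{k=2}^KF_k(\beta)$. The nonlinear terms of $\Vcal(\beta_t)$ can exceed the noise level $t^{-1/2}$, so they must be removed. Allowing the change of variables to depend on time avoids any nonresonance condition.

\begin{lemma}\label{lem:normal}
There are maps $\Theta_t(\beta)=\beta+\sum_{k=2}^K\Theta_{k,t}(\beta)$, $t\ge1$, where $\Theta_{k,t}$ is $k$-linear, $C^1$ in $t$ and of norm $O(t^{a/2})$, such that
\[
\big\|t\,\partial_t\Theta_t(\beta)+D\Theta_t(\beta)\Vcal(\beta)-A\Theta_t(\beta)\big\|\le Ct^{a/2}\big(\|\beta\|^{K+1}+\|\beta\|^{2K}\big).
\]
\end{lemma}

\begin{proof}
On the Banach space of bounded $k$-linear maps $\BB^k\to\BB$, define
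\[
(\mathsf L_kQ)(\beta_1,\dots,\beta_k)=\sum_iQ(\beta_1,\dots,A\beta_i,\dots,\beta_k)-AQ(\beta_1,\dots,\beta_k).
\]
This is a sum of commuting operators, each with spectrum contained in that of $A$ or of $-A$. Since $\Lambda$ is compact, the spectrum of $\mathsf L_k$ is countable. Choose $\varepsilon\in(0,a/2]$ such that no $\mathsf L_k+\varepsilon$, $2\le k\le K$, has spectrum on the imaginary axis. By exponential dichotomy, the equation $\partial_sQ+\mathsf L_kQ=R_s$ on $s\ge0$ has a solution of size $O(e^{\varepsilon s})$ whenever $R$ is continuous and of that size.

With $s=\log t$, the terms of degree $k$ in the statement cancel if $\Theta_k$ solves this equation with
\[
R_s(\beta)=-F_k(\beta)-\sum_{i=2}^{k-1}D\Theta_{i,t}(\beta)F_{k-i+1}(\beta).
\]
Solve successively for $k=2,\dots,K$. The remaining terms have degrees between $K+1$ and $2K-1$ and coefficients $O(t^\varepsilon)$.
\end{proof}

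We now define
\begin{equation}\label{xi}
\xi_t=t^{I-\Lambda}\,\Pi_+\Theta_t(\beta_t),\qquad\xi=\lim_{j\to\infty,\ j\in\mathbb N}\xi_j ,
\end{equation}
with $\xi=0$ outside $\Omega^*$ or if the limit does not exist. For some $a'>0$,
\begin{equation}\label{slow}
\|t^{I-\Lambda}\Pi_+\|\le Ct^{1/2-a'},\qquad t\ge1.
\end{equation}
On $\Omega^*$ we have $\beta_t\to0$. Dropping a bounded time interval from the integral defining $\beta_t$ changes $\beta_t$ by $O(1/t)$, and hence $\xi_t$ by $O(t^{(a-1)/2})$. Therefore $\xi$ is $\Tcal$-measurable.

Next we localize. Let $\PP$ be $\PP_h$, or a mixture $\frac12(\PP_h+\PP_{h'})$, and let $m\ge1$ be an integer not smaller than the lengths of the histories. Put $\hat\beta=\min\{1,\delta/\|\beta\|\}\,\beta$, a $2$-Lipschitz function of $\beta$. The constant $\delta$ is that of Lemma~\ref{lem:frozen}, decreased once more in Section~\ref{sec:linear}. The \emph{truncated dynamics} uses the force $b^*+\hat\beta_t$ for $t\ge m$, and we denote its law by $\Pbar$. Its drift is locally Lipschitz with linear growth, so it is strongly well posed. By pathwise uniqueness,
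\begin{equation}\label{agree}
\PP=\Pbar\quad\text{on}\quad\Omega_m=\big\{\sup\nolimits_{t\ge m}\|\beta_t\|\le\delta\big\}.
\end{equation}
Set
\[
R_t=\jb{\bZ_t}+t^a\|\beta_t\|,\qquad T_n=2^nm,\qquad y_n=\sqrt{T_n}\,\Theta_{T_n}(\beta_{T_n}),\qquad M=2^{\Lambda-1/2}.
\]
The variable $R_m$ has moments of all orders. We write $X=O_*(r)$ if $\|X\|_{L^p(\Pbar)}\le C_pr$ for every $p<\infty$, where $C_p$ depends on $m$ and on the histories only through bounds on the moments of $R_m$. By H\"older's inequality, such estimates can be multiplied. The following reduction is proved in Section~\ref{reduction}.

\begin{theo}\label{thm:red}
Under $\Pbar$ the following holds.

\emph{(i)} For $t\ge m$ and $n\ge0$,
\[
\bZ_t=O_*(1),\qquad\sup_{t\le s\le t+1}\|\beta_s\|=O_*(t^{-a}),\qquad\Pi_-(y_n-M^ny_0)=O_*(1).
\]
Almost surely, $\Omega^*$ occurs and the limit in \eqref{xi} exists.

\emph{(ii)} There is a positive definite matrix $\Sigma$ on $E$, independent of $m$ and of the histories, with the following property. On an extension of the probability space there are $E$-valued variables $\tilde y_n$ with $\tilde y_0=\Pi y_0$, $\tilde y_n-\Pi y_n=O_*(T_n^{-a/4})$ and
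\[
\e\,\Ent\Big(\Lcal\big((\tilde y_{n+1}-M\tilde y_n)_{n\ge0}\mid\Fcal_m\big)\ \Big|\ \Ncal(0,\Sigma)^{\otimes\mathbb N}\Big)\le Cm^{-a/2}.
\]
The constant $C$ has the same dependence as those in $O_*$.
\end{theo}

The events $\Omega_m$ increase, and their union contains $\Omega^*$. So \eqref{agree} and part (i) give
\begin{equation}\label{exhaust}
\Omega_m\uparrow\Omega^*\qquad\PP\text{-almost surely}.
\end{equation}
Since $\Pi_+y_n=T_n^{\Lambda-1/2}\xi_{T_n}$, we also have
\begin{equation}\label{xichain}
\lim_nM^{-n}\Pi_+\tilde y_n=m^{\Lambda-1/2}\xi\qquad\Pbar\text{-almost surely}.
\end{equation}

\subsection{Identification of the tail events}\label{sec:tail}
We need two lemmas. The first treats the Gaussian model. For $N=0$ it is a discrete form of the Liouville theorem for Ornstein--Uhlenbeck processes (cf.~\cite{PZ}).

\begin{lemma}\label{lem:gauss}
Let $w_0=0$ and $w_{n+1}=Mw_n+G_n$, where the $G_n$ are independent with law $\Ncal(0,\Sigma)$ on $E$. Up to null sets, the tail $\sigma$-field of $(w_n)$ is generated by $w_\infty=\lim_nM^{-n}\Pi_+w_n$, which has the nondegenerate law
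\begin{equation}\label{nu}
\nu=\Ncal(0,\Sigma_+),\qquad\Sigma_+=\sum_{k\ge1}(M^{-k}\Pi_+)\,\Sigma\,(M^{-k}\Pi_+)^\tp\quad\text{on }E_+ .
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $M$ have modulus greater than one on $E_+$ and equal to one on $E_0$. This gives the existence and the law of $w_\infty$.

The sequence $s_n=M^{-n}w_n$ has independent increments and increasing covariances $C_n=\sum_{k=1}^nM^{-k}\Sigma(M^{-k})^\tp$. Given $(s_i)_{i\ge n}$, the vector $(s_1,\dots,s_k)$, $k\le n$, is Gaussian with means $C_iC_n^{-1}s_n$ and covariances $C_{i\wedge j}-C_iC_n^{-1}C_j$. In particular, $C_n^{-1}s_n$ is a reverse martingale. It converges to a Gaussian vector $s_\infty$ with covariance $C_*=\lim C_n^{-1}$. Letting $n\to\infty$ in the conditional characteristic functions, we see that the law of $(s_1,\dots,s_k)$ given the tail is a function of $s_\infty$. As $k$ is arbitrary, $s_\infty$ generates the tail.

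For nonzero $p\in E_0$, the sequence $(M^{-k})^\tp p$ does not tend to zero. By monotonicity and compactness of the unit sphere, the least eigenvalue of the $E_0$-block of $\sum_{k\le n}M^{-k}(M^{-k})^\tp$ tends to infinity. This block diagonal matrix is bounded by a constant multiple of $C_n$. Hence $C_*$ vanishes on $E_0$ and has rank at most $N$.

Finally, $w_\infty$ is tail measurable and jointly Gaussian with $s_\infty$, so it is a linear function of $s_\infty$. Its covariance has rank $N$, so this function is injective on the support of $s_\infty$.
\end{proof}

The second lemma limits how accurately the future can resolve the past. We write $\Pbar_k$ for the law of the truncated dynamics started from a history $k$.

\begin{lemma}\label{lem:resolution}
For every $R$ there is $c_R>0$ with the following property. Let $k,k'$ be histories of the same length $T\ge m$, with endpoints in the ball of radius $R$ and $\|\beta_T(k)-\beta_T(k')\|\le R/\sqrt T$. Then $\|\Pbar_k-\Pbar_{k'}\|_{\Tcal}\le1-c_R$.
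\end{lemma}

\begin{proof}
All constants here depend only on $R$ and the coefficients. By \eqref{overlap} and \eqref{sup}, the two processes can be coupled on $[T,T+1]$ so that, with probability at least $c$, both stay in a ball of radius $C$ and $\bZ_{T+1}=\bZ'_{T+1}$. On this event, $\Delta=(T+1)(\beta_{T+1}-\beta'_{T+1})$ has norm at most $C\sqrt T$.

If the two extended histories are continued by the same path, then $\beta_t-\beta_t'=\Delta/t$ for all $t\ge T+1$. By \eqref{ent} and \eqref{lyap}, the relative entropy of the two laws of the whole continuation is at most
\[
C\int_{T+1}^\infty\frac{T}{t^2}\,\e\jb{Z_t}^2\,\d t\le C .
\]
By \eqref{BH}, their total variation distance is at most $1-\frac12e^{-C}$. A tail event depends only on the continuation, so we may take $c_R=\frac c2e^{-C}$.
\end{proof}

Let $\Gamma\in\Tcal$, fix $m$, and work under $\Pbar$. We first show that $\Gamma$ is almost surely equal to a tail event of $(\tilde y_n)$. Let $p_n=\Pbar_k(\Gamma)$ with $k=\bZ|_{[0,T_n]}$. By L\'evy's zero--one law, $p_n\to\mathbf 1_\Gamma$ almost surely. Consider
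\[
\Xi_{n,R}=\big\{R_{T_n}+\|\Pi_-y_n\|+|\tilde y_n-\Pi y_n|\le R\big\},\qquad R\ge1.
\]
Since $M$ has spectral radius less than one on $E_-$, Theorem~\ref{thm:red} gives $\Pbar(\Xi_{n,R}^c)\le C/R$, with $C$ independent of $n$ and $R$.

For fixed $R$ and large $n$, the map $\Theta_{T_n}-I$ is $\frac12$-Lipschitz on the ball of radius $RT_n^{-a}$. Take two outcomes in $\Xi_{n,R}$ with $|\tilde y_n-\tilde y'_n|<1$. They satisfy $\|y_n-y_n'\|\le CR$, and therefore $\|\beta_{T_n}-\beta'_{T_n}\|\le2CR/\sqrt{T_n}$. Lemma~\ref{lem:resolution} gives $|p_n-p_n'|\le1-2\varepsilon$, where $\varepsilon>0$ does not depend on $n$.

Let $O_{n,R}\subset E$ be the open unit neighbourhood of the set of values that $\tilde y_n$ takes on $\Xi_{n,R}\cap\{p_n>1-\varepsilon\}$. On $\Xi_{n,R}$ we then have
\[
p_n>1-\varepsilon\quad\Longrightarrow\quad\tilde y_n\in O_{n,R}\quad\Longrightarrow\quad p_n>\varepsilon .
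\]
Hence $\limsup_n\Pbar(\Gamma\,\triangle\,\{\tilde y_n\in O_{n,R}\})\le C/R$. Take $R=2^i$ and choose $n_i\uparrow\infty$ so that these probabilities are summable. By the Borel--Cantelli lemma,
\[
\Gamma=\limsup_i\,\{\tilde y_{n_i}\in O_{n_i,2^i}\}\qquad\Pbar\text{-almost surely},
\]
and the right-hand side is a tail event of $(\tilde y_n)$.

By Theorem~\ref{thm:red}(ii), the conditional law of $(\tilde y_n)_{n\ge1}$ given $\Fcal_m$ is absolutely continuous with respect to that of the Gaussian recursion started at $\tilde y_0$. As $\Sigma$ is nondegenerate, the latter law is equivalent to that of $(w_n)_{n\ge1}$. Lemma~\ref{lem:gauss} and \eqref{xichain} now give a Borel set $S_m$ with $\Gamma=\{\xi\in S_m\}$ $\Pbar$-almost surely. Put $S=\liminf_mS_m$. By \eqref{agree} and \eqref{exhaust},
\begin{equation}\label{identified}
\Gamma\cap\Omega^*=\{\xi\in S\}\cap\Omega^*\qquad\PP\text{-almost surely}.
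\end{equation}
Since $\PP$ may be a mixture, one set $S$ serves any two given histories. Theorem~\ref{thm:tail}(i), proved below, shows that $S$ is unique up to a Lebesgue null set. Then one set serves all histories, which is Theorem~\ref{thm:tail}(ii).

\subsection{The law of the tail variable}
The remaining statements rest on a Gaussian approximation in total variation.

\begin{lemma}\label{lem:local}
If $k$ is a history of integer length $T\ge1$ with $R_T\le R$, then for all Borel sets $S\subset E_+$,
\[
\Big|\PP_k\big(\Omega^*\cap\{T^{\Lambda-1/2}(\xi-\xi_T)\in S\}\big)-\nu(S)\Big|\le C_RT^{-a/4}.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:red} with $m=T$. For large $p$, a union bound gives $\Pbar(\Omega_T^c)\le C\sum_{j\ge T}j^{-ap}\le C_R/T$. By \eqref{agree} we may therefore replace $\PP_k$ by $\Pbar$, under which $\Omega^*$ is almost sure. By \eqref{xichain},
\[
T^{\Lambda-1/2}(\xi-\xi_T)=\sum_{n\ge0}M^{-n-1}\Pi_+(\tilde y_{n+1}-M\tilde y_n).
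\]
The claim follows from Theorem~\ref{thm:red}(ii) and Pinsker's inequality.
\end{proof}

By \eqref{agree}, \eqref{exhaust} and Theorem~\ref{thm:red}(i), the variables $R_T$ are tight on $\Omega^*$ as $T\to\infty$. Lemma~\ref{lem:local} thus gives
\begin{equation}\label{BvM}
\sup_S\Big|\PP_h\big(\Omega^*\cap\{T^{\Lambda-1/2}(\xi-\xi_T)\in S\}\bigm|\Fcal_T\big)-\nu(S)\Big|\to0
\quad\text{in probability on }\Omega^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(i)]
Let $S$ be Lebesgue null. By \eqref{BvM}, the conditional probability of $\Omega^*\cap\{\xi\in S\}$ given $\Fcal_T$ tends to zero on $\Omega^*$. By L\'evy's law, this event is null.

Now let $S$ be bounded and of positive measure, and let $\nu_T$ be the image of $\nu$ under $T^{1/2-\Lambda}$. Then $\nu_T\to\delta_0$ weakly. By continuity of translations in $L^1$, $\int_S\nu_T(S-p)\,\d p$ tends to the measure of $S$. So for large $T$ there is $p_T\in S$ with $\nu_T(S-p_T)\ge3/4$. We steer the process so that $\xi_T$ is close to $p_T$.

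The measure $\mu^*$ is equivalent to Lebesgue measure, because the transition probabilities of \eqref{frozen} are. By \eqref{span} and $\int\Psi\,\d\mu_X^*=0$, the vectors $\Pi_+\int\Psi\ell\,\d\mu_X^*$, with $\ell$ bounded and centred, fill $E_+$. Choose such functions $\ell_p$ linearly in $p\in E_+$ so that $\mathsf Jp=\int\Psi\ell_p\,\d\mu_X^*$ satisfies $\Pi_+\mathsf Jp=p$. We have $|T^Ap_T|\le CT^{-3a}$. Hence, for large $T$, the map
\[
p\mapsto T^Ap_T-\Pi_+\big(\Theta_T(\mathsf Jp)-\mathsf Jp\big)
\]
sends the ball $\{|p|\le T^{-a}\}$ into itself. By Brouwer's theorem it has a fixed point $p$, and $\Pi_+\Theta_T(\mathsf Jp)=T^Ap_T$. Here $\mathsf Jp$ is the integral of $\Psi$ against $(1+\ell_p)\mu_X^*$, which is a probability measure for large $T$.

Any probability measure with finite first moment can be approximated in $\Wcal_1$ by normalized occupation measures of $C^1$ paths on $[t_0,T]$ with prescribed end positions and velocities. Indeed, such a path may rest at finitely many points and move quickly between them. Every neighbourhood of a history extending $h$ has positive probability, by equivalence with the Gaussian law. Therefore, with $C$ depending on $h$ but not on $T$, the event
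\[
\big\{|\bZ_T|\le1,\ \|\beta_T-\mathsf Jp\|\le C/T\big\}
\]
has positive $\PP_h$-probability. On it, $R_T\le C$ and
\[
T^{\Lambda-1/2}(\xi_T-p_T)=\sqrt T\,\Pi_+\big(\Theta_T(\beta_T)-\Theta_T(\mathsf Jp)\big)=O(T^{-1/2}).
\]
A shift of this size changes $\nu$ by $o(1)$ in total variation. By Lemma~\ref{lem:local}, the conditional probability of $\Omega^*\cap\{\xi\in S\}$ on this event is at least $3/4-o(1)$, which is positive for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forget}]
Reverse martingale convergence under $\frac12(\PP_h+\PP_{h'})$ shows that $\|\PP_h-\PP_{h'}\|_{\Tcal_T}$ decreases to $\|\PP_h-\PP_{h'}\|_{\Tcal}$. So \eqref{TVlimit} follows from Theorem~\ref{thm:tail}(ii), and $\xi=0$ when $N=0$. If $N\ge1$, Theorem~\ref{thm:tail}(i) provides a tail event whose probability lies strictly between $0$ and $1$. By L\'evy's law, there are two histories of the same length from which its probability is above $1-\varepsilon/2$ and below $\varepsilon/2$, respectively.
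\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The determinant of $T^{\Lambda-1/2}$ on $E_+$ is $T^\varkappa$. Let $\varphi$ be the density of $\nu$, and put $\tilde f_T(p)=T^{-\varkappa}f_T(\xi_T+T^{1/2-\Lambda}p)$. By \eqref{BvM}, $\|\tilde f_T-\varphi\|_{L^1}\to0$ in probability on $\Omega^*$. Outside $\Omega^*$ we have $\|\tilde f_T\|_{L^1}=\PP_h(\Omega^*\mid\Fcal_T)\to0$. For $g\in C_c^1(\Real)$ the function $r\mapsto rg(\log r)$ is Lipschitz, so
\[
\e_h\big[g(\log f_T(\xi)-\varkappa\log T);\,\Omega^*\big]=\e_h\int g(\log\tilde f_T)\,\tilde f_T\,\d p\ \longrightarrow\ \PP_h(\Omega^*)\int g(\log\varphi)\,\varphi\,\d p .
\]
Under $\nu$, the variable $\log\varphi$ has the law in the statement.
\end{proof}

\section{Proof of Theorem \ref{thm:red}}\label{reduction}
We work under $\Pbar$. For $t\ge m$, put $g_t=\Psi(Z_t)-F(\hat\beta_t)$, so that
\begin{equation}\label{betaeq}
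t\dot\beta_t=F(\hat\beta_t)-\beta_t+g_t .
\end{equation}
The noise accumulated on the $n$-th dyadic block is
\[
\zeta_n=\frac1{\sqrt{2T_n}}\int_{T_n}^{2T_n}\Big(\frac{2T_n}t\Big)^{\Lambda}g_t\,\d t .
\]
The theorem is a consequence of two propositions.

\begin{prop}\label{prop:linear}
Theorem~\ref{thm:red}(i) holds, and $y_{n+1}=My_n+\zeta_n+O_*(T_n^{-a/2})$.
\end{prop}

\begin{prop}\label{prop:noise}
There is a positive definite $\Sigma$, independent of $m$ and of the histories, with the following property. On an extension of the probability space there are a filtration $\Gcal_n\supset\Fcal_{T_n}$ and $\Gcal_{n+1}$-measurable vectors $G_n$, independent of $\Gcal_n$ and with law $\Ncal(0,\Sigma)$, such that $\Pi\zeta_n=G_n+O_*(T_n^{-a/4})$.
\end{prop}

To deduce Theorem~\ref{thm:red}(ii), we delay each error by one step, which makes it predictable. Set $\tilde y_0=\Pi y_0$ and $\tilde y_{n+1}=M\Pi y_n+G_n$. The propositions give $\tilde y_n-\Pi y_n=O_*(T_n^{-a/4})$, and
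\[
\tilde y_{n+1}-M\tilde y_n=G_n+r_n,\qquad r_n=M(\Pi y_n-\tilde y_n).
\]
As $r_n$ is $\Gcal_n$-measurable, the left-hand side has conditional law $\Ncal(r_n,\Sigma)$ given $\Gcal_n$. By the chain rule and the convexity of relative entropy, the expected entropy in Theorem~\ref{thm:red}(ii) is at most
\[
\frac12\sum_n\e|\Sigma^{-1/2}r_n|^2\le C\sum_nT_n^{-a/2}\le Cm^{-a/2}.
\]

\subsection{Proof of Proposition \ref{prop:linear}}\label{sec:linear}
\emph{Step 1: averaging.} Let $j\ge m$ be an integer. By \eqref{lyap} and \eqref{sup}, $\bZ_j^\star=\sup_{[j,j+1]}\jb{\bZ}$ is $O_*(1)$. From $t\beta_t=s\beta_s+\int_s^t\Psi(Z_r)\d r$ we get $\beta_t=O_*(1)$ and
\begin{equation}\label{slowvar}
\sup_{j\le t\le j+1}\|\beta_t-\beta_j\|\le C(\bZ_j^\star+\|\beta_j\|)/j=O_*(1/j).
\end{equation}
Let $[\phi]_q\le1$, and let $u_\beta$ be as in Lemma~\ref{lem:frozen}. Define
\[
\phi_j=\phi(\bZ_{j+\cdot}),\qquad
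D_j'=\phi_j-\pi_{\hat\beta_j}\phi+u_{\hat\beta_j}(\bZ_{j+1})-u_{\hat\beta_j}(\bZ_j),\qquad
D_j=D_j'-\e[D_j'\mid\Fcal_j].
\]
By \eqref{poisson}, $D_j'$ would have conditional mean zero if the force were frozen at $b^*+\hat\beta_j$ on $[j,j+1]$. Comparing the two conditional laws by \eqref{ent}, \eqref{hell} and \eqref{slowvar}, we obtain $\e[D_j'\mid\Fcal_j]=O_*(1/j)$. Put $\mathsf u_j=u_{\hat\beta_j}(\bZ_j)$. Lemma~\ref{lem:frozen}(i) and \eqref{slowvar} then give
\begin{equation}\label{decomp}
\phi_j-\pi_{\hat\beta_j}\phi=D_j+\mathsf u_j-\mathsf u_{j+1}+O_*(1/j),\qquad D_j,\ \mathsf u_j=O_*(1),
\end{equation}
uniformly in $\phi$. The $D_j$ are martingale differences. By Burkholder's inequality, the sum of \eqref{decomp} over an interval of integers in $[m,t]$ is $O_*(\sqrt t)$.

Apply this to the integrals over unit time intervals of $\psi_x$ and of $(\psi_x-\psi_{x'})/|x-x'|$, using \eqref{psi}. Replacing $\hat\beta_j$ by $\hat\beta_s$ costs $O_*(1/j)$ per interval, and incomplete intervals cost $O_*(1)$. So for $m\le t\le t'\le2t$, the random field $\mathsf g=t^{-1/2}\int_t^{t'}g_s\d s$ satisfies
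\[
\mathsf g(x)=O_*(1),\qquad\mathsf g(x)-\mathsf g(x')=O_*(|x-x'|),
\]
uniformly in $x,x'$. By Kolmogorov's criterion, the supremum of $|\mathsf g|$ over any unit cube is $O_*(1)$. Since $\sum_{i\in\mathbb Z^d}\jb i^{-p}<\infty$ for $p>d$, we conclude that
\begin{equation}\label{noise}
\Big\|\int_t^{t'}g_s\,\d s\Big\|=O_*(\sqrt t),\qquad m\le t\le t'\le2t.
\end{equation}

\emph{Step 2: decay of $\beta_t$.} Let $\rho_t=\lim_n\int_t^{T_n}g_s\,\d s/s$. Integration by parts on dyadic blocks and \eqref{noise} show that the limit exists and that $\rho_t=O_*(t^{-1/2})$. By \eqref{betaeq}, $\bar\beta_t=\beta_t+\rho_t$ satisfies
\begin{equation}\label{barbeta}
t\,\frac{\d}{\d t}\bar\beta_t=F(\hat\beta_t)-\beta_t=(\vartheta_t\Lambda-I)\bar\beta_t+O\big(\delta\|\bar\beta_t\|+\|\rho_t\|\big),
\end{equation}
where $\vartheta_t=\min\{1,\delta/\|\beta_t\|\}$. The norm $\|\beta\|'=\sup_{s\ge0}e^{3as}\|e^{sA}\beta\|$ is equivalent to $\|\beta\|$. For every $\vartheta\in[0,1]$, the operator $e^{s(\vartheta\Lambda-I)}=e^{-s(1-\vartheta)}e^{s\vartheta A}$ has $\|\cdot\|'$-norm at most $e^{-3as}$. We now fix $\delta$ so small that \eqref{barbeta} gives, for the right derivative,
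\[
t\,\frac{\d^+}{\d t}\|\bar\beta_t\|'\le-2a\|\bar\beta_t\|'+C\|\rho_t\| .
\]
Since $\bar\beta_m=O_*(m^{-a})$, integration yields $\bar\beta_t=O_*(t^{-a})$, and so $\beta_t=O_*(t^{-a})$. The bound on the supremum over $[t,t+1]$ follows from \eqref{slowvar}.

By \eqref{decomp} and Lemma~\ref{lem:frozen}(i), we now have $i^{-1}\sum_{j=m}^{i-1}(\phi_j-\pi_0\phi)=O_*(i^{-a})$. This tends to zero almost surely, by the Borel--Cantelli lemma. Take $\phi=\int_0^1f(z_s)\d s$, with $f(z)=|z|$ or with $f$ in a countable convergence determining family of nonnegative bounded continuous functions. It follows that $\Pbar(\Omega^*)=1$.

\emph{Step 3: linearization.} On all of $\BB$ we have $F(\hat\beta)-\beta=\Vcal(\beta)+O(\|\beta\|^{K+1})$. As $Ka\ge1$,
\[
t\,\frac{\d}{\d t}\bar\beta_t=\Vcal(\beta_t)+O_*(t^{-1})=\Vcal(\bar\beta_t)-A\rho_t+O_*(t^{-1/2-a}).
\]
On the segment from $\beta_t$ to $\bar\beta_t$ we have $D\Theta_t=I+O_*(t^{-a/2})$. Put $\eta_t=\Theta_t(\bar\beta_t)-\rho_t$. Lemma~\ref{lem:normal} and $t\dot\rho_t=-g_t$ give
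\[
\eta_t=\Theta_t(\beta_t)+O_*(t^{-(1+a)/2}),\qquad t\dot\eta_t=A\eta_t+g_t+O_*(t^{-(1+a)/2}).
\]
By variation of constants, for $m\le t\le t'\le2t$,
\begin{equation}\label{duhamel}
\Theta_{t'}(\beta_{t'})=\Big(\frac{t'}t\Big)^{A}\Theta_t(\beta_t)+\frac1{t'}\int_t^{t'}\Big(\frac{t'}s\Big)^\Lambda g_s\,\d s+O_*(t^{-(1+a)/2}).
\end{equation}
The choice $t=T_n$, $t'=2T_n$ gives the recursion for $y_n$.

By \eqref{noise} and integration by parts, the middle term on the right of \eqref{duhamel} is $O_*(t^{-1/2})$. In particular $\zeta_n=O_*(1)$. Since $\|M^n\Pi_-\|$ decays geometrically, $\Pi_-(y_n-M^ny_0)=O_*(1)$. Finally, \eqref{duhamel} and \eqref{slow} give $\xi_{t'}-\xi_t=O_*(t^{-a'})$. Thus $\xi_j$ converges in every $L^p$ at the rate $j^{-a'}$, and almost surely by the Borel--Cantelli lemma. \qed

\subsection{Proof of Proposition \ref{prop:noise}}
We may assume $E\ne\{0\}$. We use \eqref{decomp} for the $E$-valued functional $\phi=\int_0^1\Pi\Psi(x_s)\d s$, for which $\pi_\beta\phi=\Pi F(\beta)$. Define
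\begin{gather*}
\phi^\circ=\phi+u_0(z_1)-u_0(z_0),\qquad\Sigma_0=\pi_0\big(\phi^\circ(\phi^\circ)^\tp\big),\\
\omega(r)=2^{-1/2}(2/r)^\Lambda\big|_E,\qquad\Sigma=\int_1^2\omega(r)\,\Sigma_0\,\omega(r)^\tp\d r .
\end{gather*}

\emph{Step 1: nondegeneracy.} Suppose that a linear form $l$ satisfies $l(\phi^\circ)=0$ almost surely for the stationary solution of \eqref{frozen} with $\beta=0$. Put $f=l\circ\Pi\Psi$, a continuous function. For some initial point $z$, the integral $\int_0^1f(x_s)\d s$ is almost surely a function of $z_1$. The same is true under the equivalent Gaussian law $Q_z^0$. Hence, for some $z'$, the integral is almost surely constant under the Gaussian bridge from $z$ to $z'$.

The support of this bridge consists of all paths $(x,\dot x)$, with $x$ of class $C^1$, that join $z$ to $z'$. By continuity, the integral is constant on the support. Such a path can spend almost all its time at any chosen position while staying in a bounded set of positions, so $f$ is constant. Since $\int f\,\d\mu^*_X=0$, we get $f=0$, and $l=0$ by \eqref{span}. Thus $\Sigma_0$ and $\Sigma$ are positive definite.

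\emph{Step 2: the bracket.} Write $T=T_n$. Freezing the weight on unit intervals and summing \eqref{decomp} by parts, we find
\[
\Pi\zeta_n=\Mcal_{2T}+O_*(T^{-1/2}),\qquad
\Mcal_t=\frac1{\sqrt T}\sum_{j=T}^{2T-1}\omega(j/T)\,\e[D_j\mid\Fcal_t],\quad T\le t\le2T .
\]
After time $m$, the completed filtration is generated by $\Fcal_m$ and the Brownian increments. Therefore $\Mcal$ is a continuous martingale, and $\Mcal_T=0$. Its matrix bracket is
\[
[\Mcal]_{2T}=\frac1T\sum_{j=T}^{2T-1}\omega(j/T)\,\Delta_j\,\omega(j/T)^\tp,
\]
where $\Delta_j$ is the bracket of $\e[D_j\mid\Fcal_t]$ over $[j,j+1]$.

The matrices $\Delta_j-D_jD_j^\tp$ are martingale differences of size $O_*(1)$, so replacing $\Delta_j$ by $D_jD_j^\tp$ costs $O_*(T^{-1/2})$. By Lemma~\ref{lem:frozen}(i) and Proposition~\ref{prop:linear}, $D_j=\phi^\circ(\bZ_{j+\cdot})+O_*(j^{-a})$. Apply \eqref{decomp} to $\phi^\circ(\phi^\circ)^\tp$, whose $\pi_{\hat\beta_j}$-mean is $\Sigma_0+O_*(j^{-a})$, and sum by parts again. This gives
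\begin{equation}\label{bracket}
[\Mcal]_{2T}=\Sigma+O_*(T^{-a}).
\end{equation}

\emph{Step 3: completion.} Let $\Mcal'=(1-T^{-a/2})^{1/2}\Mcal$. Let $\tau$ be the first time at which $\Sigma-[\Mcal']_t$ is singular, or $2T$ if there is no such time. By \eqref{bracket},
\begin{equation}\label{gap}
\Sigma-[\Mcal']_{2T}=T^{-a/2}\Sigma+O_*(T^{-a}).
\end{equation}
The bracket is nondecreasing and $\Sigma$ is positive definite. Markov's inequality thus gives $\Pbar(\tau<2T)\le C_pT^{-p}$ for every $p$.

Extend the space by independent standard Gaussian vectors $G_n'$ in $E$, independent of the path, and set
\[
\Gcal_n=\Fcal_{T_n}\vee\sigma(G_i':i<n),\qquad G_n=\Mcal'_\tau+\big(\Sigma-[\Mcal']_\tau\big)^{1/2}G_n' .
\]
For $\theta\in E$, integrate first over $G_n'$, and then use the bounded exponential martingale:
\[
\e\big[e^{\mathrm i\theta\cdot G_n}\mid\Gcal_n\big]
=e^{-\theta\cdot\Sigma\theta/2}\,\e\Big[\exp\Big(\mathrm i\theta\cdot\Mcal'_\tau+\tfrac12\theta\cdot[\Mcal']_\tau\theta\Big)\Bigm|\Gcal_n\Big]
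=e^{-\theta\cdot\Sigma\theta/2}.
\]
So $G_n$ has law $\Ncal(0,\Sigma)$ and is independent of $\Gcal_n$. On $\{\tau=2T\}$, \eqref{gap} gives $G_n-\Mcal_{2T}=O_*(T^{-a/4})$. Both vectors are $O_*(1)$, so the complementary event contributes $O_*(T^{-1})$. This proves the proposition. \qed

\section{An explicit example}\label{example}
We take the coefficients tested in \cite[Section 5]{CD}: $d=1$, $\be(x)=-2x$, $\bi(x,y)=ky$ and $\gamma=3$, with $0<k<2$. Writing $I_t=\int_0^tZ_s\d s$, equation \eqref{SI} becomes
\[
\d Z_t=W_t\,\d t,\qquad\d W_t=\big(-2Z_t+kI_t/t-3W_t\big)\d t+\sqrt6\,\d B_t .
\]
Here $\mu^*\propto\exp(-x^2-v^2/2)$, and $\beta_t$ is the constant field $kI_t/t$. By Remark~\ref{rem:examples}, the only nonzero eigenvalue of $\Lambda$ is $k/2$.

Let $\Upsilon$ be a positive random variable with distribution function $\psi(p)=(1-(1+p)^{-2})^{k/2}$, and put
\[
c_0(t)=\e\big[e^{-\Upsilon t}\big],\qquad c_1(t)=\e\big[(3+\Upsilon)e^{-\Upsilon t}\big],\qquad c_2(t)=\e\big[(1+\Upsilon)(2+\Upsilon)e^{-\Upsilon t}\big].
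\]
Then $c_0'=3c_0-c_1$ and $c_1'=2c_0-c_2$. The identity $p(p+1)(p+2)\psi'=k\psi$ gives $c_2'=-kc_0/t$, so $c_2(t)=O(\log(1/t))$ near zero. For the solution started at $(x,v)$, It\^o's formula yields
\begin{equation}\label{exmart}
c_2(t)I_t+c_1(t)Z_t+c_0(t)W_t=c_1(0)\,x+v+\sqrt6\int_0^tc_0(s)\,\d B_s ,
\end{equation}
and a beta integral gives
\[
c_1(0)=2+\sqrt\pi\,\frac{\Gamma(1+k/2)}{\Gamma((1+k)/2)} .
\]

As $t\to\infty$, each $c_i(t)$ is asymptotic to a positive multiple of $t^{-k/2}$. By \eqref{exmart} and the law of the iterated logarithm, $|\beta_t|\le o(1)+C|\bZ_t|/t$ almost surely. On the other hand, $\bZ$ solves a stable linear system driven by $\beta$ and $B$, so $|\bZ_t|\le O(\log t)+C\sup_{s\le t}|\beta_s|$. Together these bounds give $\beta_t\to0$ and $\bZ_t=O(\log t)$. By \eqref{exhaust}, $\Omega^*$ is almost sure for all $0<k<2$.

For $k>1$, the right-hand side of \eqref{exmart} converges to a Gaussian variable with mean $c_1(0)x+v$ and variance $\sigma_k^2=6\int_0^\infty c_0(s)^2\d s$. Hence $t^{1-k/2}\beta_t$ converges to a fixed positive multiple of this variable. The limit is $\xi$, since the nonlinear terms in \eqref{xi} are $O(t^{a/2+k/2-1})$ and tend to zero. Let $\Phi$ be the standard normal distribution function. Corollary~\ref{cor:forget} gives
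\[
\lim_{T\to\infty}\big\|\PP_{(x,v)}-\PP_{(x',v')}\big\|_{\Tcal_T}=
\begin{cases}
0,&0<k\le1,\\[1ex]
2\Phi\Big(\dfrac{|c_1(0)(x-x')+v-v'|}{2\sigma_k}\Big)-1,&1<k<2 .
\end{cases}
\]

Convergence is observed in \cite{CD}, for a discretization, at $k=0.4,\,0.8,\,1.2$ and $1.6$. At the first two values the dynamics forgets its starting point. At the last two it retains forever a noisy record of the single number $c_1(0)x+v$, and Theorem~\ref{thm:info} holds with $\varkappa=(k-1)/2$. In contrast, the mean $\bar x$ of the McKean--Vlasov solution obeys $\ddot{\bar x}+3\dot{\bar x}+(2-k)\bar x=0$. By Remark~\ref{rem:MV}, that solution forgets its starting point throughout $0<k<2$.

\end{document}
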